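# Noise-Variance Mismatch in Large Real-Valued MIMO: When Is Message Passing Exact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that assumes the wrong noise variance works with a postulated posterior instead of the true one. Tanaka, and Guo and Verdú, predicted its performance with the replica method. Jeon, Ghods, Maleki, and Studer found the same equations in the state evolution of their LAMA detector and left its optimality conditions under mismatch open. We give such conditions for real i.i.d. Gaussian channels with a known input prior, in the large-system limit. Let $\beta$ be the system ratio, and let $N_0$ and $N_p$ be the true and postulated noise variances. There is an absolute constant $c>0$ such that, for every finite constellation and every SNR, the condition $\beta\le c\min\{1,N_p/N_0\}$ implies that the replica predictions hold and that LAMA computes the postulated marginals. The linear dependence on $N_p/N_0$ cannot be improved for any constellation. For equiprobable BPSK, the same conclusions hold whenever $\beta\le1$ and $N_p\ge N_0$. For equiprobable BPSK and $\beta\le1/3$, LAMA computes the postulated posterior mean if and only if the de Almeida–Thouless stability condition holds.

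## I. Introduction

Let $\mathbf y=\mathbf H\mathbf s_0+\mathbf w$, where the $n$ entries of $\mathbf s_0$ are drawn independently from a prior $P$ on a finite constellation $\mathcal O\subset\mathbb R$. The $m$ entries of $\mathbf w$ are Gaussian with variance $N_0$. A receiver that takes this variance to be $N_p$ bases its decisions on the *postulated posterior*
$$
p(\mathbf s\mid\mathbf y,\mathbf H)=\frac1{\mathcal Z}\exp\Big(-\frac{\|\mathbf y-\mathbf H\mathbf s\|^2}{2N_p}\Big)\prod_{j=1}^nP(s_j).\tag{1}
$$
Maximizing the marginals of (1) is individually optimal (IO) detection when $N_p=N_0$. It becomes maximum-likelihood detection as $N_p\to0$.

The LAMA algorithm of Jeon et al. [1] approximates these marginals by approximate message passing (AMP). Their optimality analysis assumes $N_p=N_0$. This assumption makes the transmitted vector a sample from (1), a symmetry on which the usual optimality proofs rely. Any mismatch destroys it. We determine how much mismatch LAMA tolerates while still computing the marginals of (1).

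### A. Application Examples

*1) Massive multi-user MIMO:* A base station estimates the noise power or uses a preset value. At small $\beta=n/m$, our results allow any overestimate, and an underestimate by a factor of order $1/\beta$.

*2) Randomly spread CDMA:* For BPSK, (1) is the family of detectors studied by Tanaka [2]. We prove his error-rate prediction for all $\beta\le1$ and $N_p\ge N_0$.

### B. Relevant Prior Results

Tanaka [2] analyzed (1) for BPSK by the replica method and computed the de Almeida–Thouless (AT) condition for local stability of his solution. Guo and Verdú [3] extended the prediction to general inputs as a decoupling principle. They noted the lack of easily checked conditions that justify the method. Kabashima [4] introduced the BPSK form of LAMA and linked its convergence heuristically to the AT condition; see also [5].

The matched case was proved in [6]–[8]. With mismatch, Barbier et al. [9] treated log-concave posteriors with a Gaussian postulated prior, which excludes constellations. The analyses in [1], [10] describe the mismatched algorithm but do not connect it rigorously to (1). A variational formula for the related Ising perceptron with bounded potentials appeared recently [11]. We do not use it, and such a formula does not by itself identify the replica-symmetric region.

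### C. Contributions

All results concern real i.i.d. Gaussian channels in the large-system limit.

- We give one sufficient condition, $\beta\le c\min\{1,N_p/N_0\}$, for all finite constellations and all SNRs. Its dependence on $N_p/N_0$ is order-optimal (Theorem 1).
- For equiprobable BPSK, we cover every overestimate of the noise variance in every system with $\beta\le1$ (Theorem 2).
- For equiprobable BPSK and $\beta\le1/3$, we give a necessary and sufficient condition (Theorem 3). As $\beta\to0$, the critical ratio $N_p/N_0$ for exactness at all SNRs is asymptotic to $0.6167\ldots\times\beta$ (Corollary 4).

### D. Notation

Brackets $\langle\cdot\rangle$ denote averages over independent samples, called replicas, from the posterior under discussion. Unless stated otherwise, $\mathrm{Var}$ and $\mathrm{Cov}$ refer to this average, and $\mathbb E$ averages the remaining randomness. The variables $Z,Z'$ are standard Gaussian. Constants $C$ may change between lines. Limits of random variables are in probability.

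### E. Paper Outline

Section II specifies the model and the algorithm. Section III states the results, and Section IV credits the methods used. Section V concludes. The proofs are in the appendices.

## II. LAMA with Noise-Variance Mismatch

### A. System Model and Assumptions

The matrix $\mathbf H\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/m)$ entries, and $\mathbf H,\mathbf s_0,\mathbf w$ are independent. We assume $|\mathcal O|\ge2$, $P>0$ on $\mathcal O$, and $N_0,N_p>0$. In the large-system limit, $n\to\infty$ and $n/m\to\beta>0$ with everything else fixed.

For $S\sim P$ and $z=S+\sigma Z$, the scalar postulated posterior is
$$
\pi_{z,\gamma}(s)\propto P(s)e^{-(z-s)^2/2\gamma^2}.
$$
Its mean and variance are $\mathsf F(z,\gamma^2)$ and $\mathsf G(z,\gamma^2)=\gamma^2\mathsf F'(z,\gamma^2)$. Define the following functions of $(\sigma^2,\gamma^2)$:
$$
\Psi=\mathbb E(\mathsf F-S)^2,\qquad \Phi=\mathbb E\,\mathsf G,\qquad D=\Psi+\Phi,\qquad A=\beta\,\mathbb E(\mathsf F')^2 .
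$$

### B. Algorithm and State Evolution

LAMA [1] starts from $\hat{\mathbf s}^1=\mathbb E[S]\mathbf 1$, $\mathbf r^1=\mathbf y-\mathbf H\hat{\mathbf s}^1$ and $\hat\gamma_1^2=N_p+\beta V_S$, where $V_S$ is the variance of $P$. It iterates
$$
\begin{aligned}
\mathbf z^t&=\hat{\mathbf s}^t+\mathbf H^{\mathsf T}\mathbf r^t,&
\hat{\mathbf s}^{t+1}&=\mathsf F(\mathbf z^t,\hat\gamma_t^2),\\
\hat\gamma_{t+1}^2&=N_p+\frac\beta n\sum_j\mathsf G(z_j^t,\hat\gamma_t^2),\qquad&
\mathbf r^{t+1}&=\mathbf y-\mathbf H\hat{\mathbf s}^{t+1}+\frac{\hat\gamma_{t+1}^2-N_p}{\hat\gamma_t^2}\mathbf r^t .
\end{aligned}\tag{2}
$$
Its state evolution (SE) starts at $(N_0+\beta V_S,\,N_p+\beta V_S)$ and reads
$$
\sigma_{t+1}^2=N_0+\beta\Psi(\sigma_t^2,\gamma_t^2),\qquad \gamma_{t+1}^2=N_p+\beta\Phi(\sigma_t^2,\gamma_t^2).\tag{3}
$$
The fixed-point equations of (3) are the replica equations of [2], [3]. Put
$$
\Gamma(g,\eta)=\log(g/N_p)+2\eta g-\eta N_p .
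$$
At a fixed point, the replica prediction for $n^{-1}\log\mathcal Z$ is
$$
f_\star=\mathbb E\log\sum_sP(s)e^{-(z-s)^2/2\gamma^2}+\frac{\sigma^2+D}{2\gamma^2}-\frac{\Gamma(\gamma^2,\sigma^2/\gamma^4)}{2\beta}.\tag{4}
$$

## III. When Is LAMA Exact?

**Definition 1.** LAMA is *exact* if $\lim_{t\to\infty}\limsup_{n\to\infty}n^{-1}\mathbb E\|\hat{\mathbf s}^t-\langle\mathbf s\rangle\|^2=0$, where $\langle\mathbf s\rangle$ is the mean of (1).

**Definition 2.** Property (RS) holds if the SE converges to a fixed point $(\sigma^2,\gamma^2)$ and the following are true.

- **(R1) Free energy.** $n^{-1}\log\mathcal Z\to f_\star$.
- **(R2) Decoupling.** For fixed $k$, the symbols $(s_{0j})_{j\le k}$ and the marginal of (1) on these users converge jointly in law to $(S_j)_{j\le k}$ and $\bigotimes_{j\le k}\pi_{S_j+\sigma Z_j,\gamma}$. Here $(S_j,Z_j)$ are independent copies of $(S,Z)$.
- **(R3) Marginals.** The expected total variation distance between $\pi_{z_1^t,\hat\gamma_t}$ and the first marginal of (1) vanishes as $n\to\infty$ and then $t\to\infty$.

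Since the users are exchangeable, (R3) implies exactness.

### A. Arbitrary Constellations

**Theorem 1.**

(a) *There is an absolute constant $c>0$ with the following property. For every prior on a finite real constellation and all $N_0,N_p>0$, if*
$$
\beta\le c\min\{1,N_p/N_0\},
$$
*then (3) has a unique fixed point and (RS) holds.*

(b) *For every such prior there are $N_0>0$ and $c'>0$ such that LAMA is not exact whenever $\beta\le1$ and $N_p/N_0\le c'\beta$.*

The constant $c$ does not depend on the number, spacing or probabilities of the constellation points. The proof is in Appendix F.

### B. BPSK

In this subsection $P$ is uniform on $\{-1,+1\}$. The proofs are in Appendix G.

**Theorem 2.** *If $\beta\le1$ and $N_p\ge N_0>0$, then (RS) holds. In particular, the bit error rate of the detector $\operatorname{sign}\langle s_j\rangle$ tends to $\Pr(Z>1/\sigma)$, where $\sigma^2=\lim_t\sigma_t^2$.*

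**Theorem 3.** *Let $\beta\le1/3$ and $N_0,N_p>0$. Then (3) has a unique fixed point $(\sigma^2,\gamma^2)$. LAMA is exact if and only if*
$$
A=\frac{\beta}{\gamma^4}\,\mathbb E\operatorname{sech}^4\Big(\frac{1+\sigma Z}{\gamma^2}\Big)\le1,\tag{5}
$$
*and in that case (RS) holds.*

Inequality (5) is the AT condition of [2], [4].

**Corollary 4.** *Let $c_\star=\frac43(3/e)^{3/2}(2\pi)^{-1/2}=0.6167\ldots$, and fix $\varepsilon\in(0,c_\star)$. For all sufficiently small $\beta$, LAMA is exact at every $N_0$ if $N_p/N_0\ge(c_\star+\varepsilon)\beta$. It is not exact at $N_0=1/3$ if $N_p/N_0\le(c_\star-\varepsilon)\beta$.*

### C. Reduction to Scalar Inequalities

Given $z$, draw $S'\sim\pi_{z,\gamma}$. Let $V_\lambda$ be the conditional variance of $S'$ given $z$ and $\sqrt\lambda S'+Z'$. Set
$$
B(\lambda)=(\gamma^{-2}+\lambda)^2\,\mathbb EV_\lambda^2,\qquad\text{so that }\beta B(0)=A .
$$

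**Proposition 5.** *Suppose that the SE converges and that*

- **(H1)** $\beta\,\mathbb E\operatorname{Var}_{\pi_{z,\gamma}}\big((S-s)^2\big)<2\gamma^4+4\sigma^2\gamma^2$ *for all $\sigma,\gamma>0$;*
- **(H2)** $\beta B(\lambda)\le1$ *for all $\lambda\ge0$, at the limit of the SE.*

*Then (RS) holds.*

**Proposition 6.** *If $\liminf_tA(\sigma_t^2,\gamma_t^2)>1$, then LAMA is not exact.*

These are proved in Appendices D and E. The theorems follow from estimates on (H1), (H2) and the Jacobian of (3) that are uniform in the SNR.

## IV. Proof Methods and Prior Art

The upper bound on $\log\mathcal Z$ is of Guerra's type [12]. In non-convex models, Mourrat [13] controlled the sign of the interpolation error by synchronization of overlaps. Here the lowest-order Ghirlanda–Guerra identities suffice. We use them as Chatterjee did in [14]; see also [15].

The lower bound conditions on AMP iterates, following Bolthausen [16]. It then uses planting [17] and the overlap decomposition of El Alaoui and Krzakala [18]. The cavity computations follow Talagrand [19]. The comparison of iterates with posterior means follows the strategy of Chen and Tang [20] for the Sherrington–Kirkpatrick model.

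## V. Conclusions

On real Gaussian channels at small load, LAMA computes the postulated marginals for every constellation and SNR down to $N_p$ of order $\beta N_0$, and this order is best possible. For BPSK with $\beta\le1/3$, the exact boundary is the AT line.

Exactness refers to (1), so under mismatch it does not imply the IO error rate. The converses concern LAMA and do not assert that (4) fails. We have not optimized $c$. Complex channels, and the exact BPSK boundary for $\beta>1/3$, are not treated.

## Appendix A: Known Facts and Conventions

All proofs allow entries of variance $(1+o(1))/m$. Deleting finitely many users or antennas therefore gives another admissible sequence of systems.

Besides LAMA, we use the *stationary run* at a fixed point of (3). This is (2) with $\hat\gamma_t\equiv\gamma$, started from $\hat{\mathbf s}^1=\mathsf F(\mathbf s_0+\sigma\boldsymbol\zeta,\gamma^2)$ for an independent standard Gaussian $\boldsymbol\zeta$. Its SE stays at the fixed point. Two known facts hold for each fixed $t$.

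**(F1) State evolution** ([21]; [22, Thm. 2.4]). In either run, $\hat\gamma_t\to\gamma_t$. The empirical law of $(\mathbf s_0,\mathbf z^1,\dots,\mathbf z^t)$ converges, with second moments, to that of $(S,S+W_1,\dots,S+W_t)$. The $W_i$ are centered, jointly Gaussian and independent of $(S,\hat S_1)$, with
$$
\mathbb EW_iW_l=N_0+\beta\,\mathbb E(\hat S_i-S)(\hat S_l-S)=\lim\mathbf r^i\cdot\mathbf r^l/m .
$$
Here $\hat S_1$ represents the initialization and $\hat S_{i+1}=\mathsf F(S+W_i,\gamma_i^2)$.

**(F2) Leave-one-out representation** [22, Thm. 2.1]. Let $\mathbf h_j$ be the $j$th column and $\mathbf a$ the first row of $\mathbf H$. Then
$$
z_1^t-s_{01}-\mathbf h_1\cdot\mathbf r'^{\,t}\to0,\qquad r_1^t-w_1-\mathbf a\cdot(\mathbf s_0-\hat{\mathbf s}''^{\,t})\to0,
$$
where $'$ and $''$ denote LAMA without user 1 and without antenna 1, respectively.

We apply [22] to $\left(\begin{smallmatrix}0&\mathbf H\\\mathbf H^{\mathsf T}&0\end{smallmatrix}\right)$, conditionally on $\mathbf s_0$ and $\mathbf w$. Its smoothness hypothesis holds because $\mathsf F'$ and $\mathsf F''$ are bounded. Its deterministic coefficients have the same limits as those in (2). Exchanging them changes the iterates by $o(\sqrt n)$ in norm, which does not affect (F2), by exchangeability and independence.

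Below, we sum over finite families of vectors with $\|\mathbf x\|^2\le Ln$. We put $\mathbf u=\mathbf w+\mathbf H\mathbf x$ and let $\boldsymbol\xi$ be an independent standard Gaussian vector. For bounded $\theta$ and $\eta$, the quantity
$$
\log\sum_{\mathbf x}\pi(\mathbf x)\exp\big(-\theta\|\mathbf u\|^2/2+\sqrt\eta\,\boldsymbol\xi\cdot\mathbf x\big)\tag{6}
$$
has variance $O(n)$ by the Gaussian Poincaré inequality. Moving $\mathbf w$ and each $\mathbf x$ by $O(\delta\sqrt n)$ changes it by $O(\delta n)$ in $L^1$. Hence squared norms in a window of width $\varepsilon n$ can be rescaled to a common value at a cost of $O(\sqrt\varepsilon\,n)$.

All normalized inner products below have bounded moments. Their convergence in probability thus implies convergence in $L^2$.

## Appendix B: An Upper Bound

Let $\mathbf w\sim\mathcal N(0,\nu\mathbf I)$. Consider the measure proportional to $\pi(\mathbf x)e^{-\theta\|\mathbf u\|^2/2}$, where $\theta\ge0$ and the weighted family is independent of $(\mathbf w,\mathbf H)$. For replicas $i,l$ put
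$$
C_{il}=\nu+\mathbf x^i\cdot\mathbf x^l/m,\qquad R_{il}=\mathbf u^i\cdot\mathbf u^l/m .
$$
Write $\bar C=\mathbb E\langle C_{12}\rangle$ and $\bar R=\mathbb E\langle R_{12}\rangle$. A circle, as in $C^\circ_{12}$, denotes subtraction of this mean.

**Lemma 1.** *Suppose that $C_{11}-C_*\to0$ and $R_{11}-R_*\to0$ in $L^2$, for deterministic $C_*,R_*$. Suppose also that, for $T=C$ or $T=R$,*
$$
\mathbb E\Big\langle f\Big(\sum_{l=2}^kT^\circ_{1l}-kT^\circ_{1,k+1}\Big)\Big\rangle=o(1)\tag{7}
$$
*for $k=2,3$ and each off-diagonal entry $f$ of $C$ or $R$ on the first $k$ replicas. Put $\chi=\mathbb E\langle C_{11}-C_{12}\rangle$ and*
$$
e_\theta(\chi)=\frac\chi{1+\theta\chi}+\frac{C_*-\chi}{(1+\theta\chi)^2}.
$$
*Then*
$$
R_*-\bar R=\frac{\chi}{1+\theta\chi}+o(1),\qquad
R_*=e_\theta(\chi)+\frac{3\theta}{1+\theta\chi}\,\frac{\mathbb E\|\operatorname{Cov}(\mathbf x,\mathbf u)\|_F^2}{m^2}+o(1).\tag{8}
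$$
*The errors are bounded by a constant times those in the hypotheses.*

*Proof.* Let $\kappa=\mathbb E\langle C^\circ_{12}R^\circ_{12}\rangle$. Identity (7) with $k=2$, and then with $k=3$, gives
$$
\mathbb E\langle C^\circ_{13}R^\circ_{12}\rangle=\kappa/2+o(1),\qquad \mathbb E\langle C^\circ_{34}R^\circ_{12}\rangle=\kappa/3+o(1).
$$
Consequently,
$$
m^{-2}\,\mathbb E\|\operatorname{Cov}(\mathbf x,\mathbf u)\|_F^2=\mathbb E\langle(C^\circ_{12}-2C^\circ_{13}+C^\circ_{34})R^\circ_{12}\rangle=\kappa/3+o(1).\tag{9}
$$
The coordinates of $\mathbf u$ are independent Gaussian processes with covariance $C$. Integration by parts gives
$$
\begin{aligned}
\mathbb E\langle R_{11}\rangle&=\mathbb E\langle C_{11}-\theta C_{11}R_{11}+\theta C_{12}R_{12}\rangle,\\
\bar R&=\bar C-\theta\,\mathbb E\langle C_{11}R_{12}+C_{12}R_{22}-2C_{13}R_{32}\rangle .
\end{aligned}
$$
Up to $o(1)$, these equations read
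$$
R_*(1+\theta C_*)=C_*+\theta\bar C\bar R+\theta\kappa,\qquad
\bar R(1+\theta C_*-2\theta\bar C)=\bar C-\theta\bar CR_*+\theta\kappa .
$$
Their difference gives the first part of (8). Substituting it into the first equation and using (9) gives the second. ∎

**Lemma 2.** *Let the weighted family be deterministic, with $\nu+\|\mathbf x\|^2/m=C_*$ for every $\mathbf x$. If $g>0$ and $\eta\ge0$ satisfy $g+\eta g^2=N_p+C_*$, then*
$$
\mathbb E\log\sum\pi(\mathbf x)e^{-\|\mathbf u\|^2/2N_p}\le\mathbb E\log\sum\pi(\mathbf x)e^{\sqrt\eta\,\boldsymbol\xi\cdot\mathbf x}-\frac m2\Gamma(g,\eta)+o(n),
$$
*uniformly over the family.*

*Proof.* Let $m\varphi(\theta,\eta')$ be the mean of (6) with field variance $\eta'$. Then $\partial_\theta\varphi=-\mathbb E\langle R_{11}\rangle/2$ and $\partial_{\eta'}\varphi=\chi/2$.

We first verify the hypotheses of Lemma 1 on average over compact parameter sets. The quantity (6) is convex in $\theta$ and in $\sqrt{\eta'}$. Let $X$ be the coefficient of either parameter in the exponent. The integral of $\mathbb E\operatorname{Var}X$ over that parameter is a difference of first derivatives, so it is $O(n)$.

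Next, bound $\langle X\rangle$ by difference quotients of step $n^{-1/4}$ and use the variance bound for (6). This shows that the integral of $\mathbb E|\langle X\rangle-\mathbb E\langle X\rangle|$ is $O(n^{3/4})$. Thus $R_{11}$ and $\boldsymbol\xi\cdot\mathbf x/m$ concentrate on average. Integration by parts gives
$$
\mathbb E\langle f\,\boldsymbol\xi\cdot\mathbf x^1\rangle/m=\sqrt{\eta'}\;\mathbb E\Big\langle f\Big(\sum_{l\le k}C_{1l}-kC_{1,k+1}\Big)\Big\rangle .
$$
Comparing with $f=1$ yields (7) for $T=C$, on average, when $\eta'\ge\delta>0$. Lemma 1 now gives $\mathbb E\langle R_{11}\rangle\ge e_\theta(\chi)-o(1)$ on average.

Put $\chi_0=g-N_p$, so that $C_*-\chi_0=\eta g^2$. For $0\le\theta\le1/N_p$, define
$$
\eta(\theta)=\eta-\frac{\eta g^2\theta^2}{(1+\theta\chi_0)^2}.
$$
This path decreases from $\eta$ to $0$. Since $e_\theta'(\chi)=-2\theta(C_*-\chi)/(1+\theta\chi)^3$, we have $\dot\eta(\theta)=e_\theta'(\chi_0)$. The same formula shows that $e_\theta$ is convex on $\{\chi\le C_*,\ 1+\theta\chi>0\}$, which contains both $\chi$ and $\chi_0$.

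Along each shifted path $\eta(\theta)+v$ with $v\in[\delta,2\delta]$, we therefore have
$$
2\frac{d\varphi}{d\theta}\le-e_\theta(\chi)+\dot\eta\chi+o(1)\le-e_\theta(\chi_0)+\dot\eta\chi_0+o(1),
$$
where the error vanishes after integration over $(\theta,v)$. The main term integrates over $\theta$ to
$$
-\log(g/N_p)-\eta g-\eta\chi_0=-\Gamma(g,\eta).
$$
The shift changes the endpoint values of $\varphi$ by $O(\delta)$. Let $n\to\infty$ and then $\delta\to0$. ∎

## Appendix C: A Lower Bound

In Appendices C and D, $(\sigma^2,\gamma^2)$ is the limit of the SE, and
$$
\theta=1/N_p,\qquad \chi_\star=\beta\Phi=\gamma^2-N_p .
$$
Let $I(\lambda)=I(S';\sqrt\lambda S'+Z'\mid z)$. By [23], $I'=\frac12\mathbb EV_\lambda$ and $I''=-\frac12\mathbb EV_\lambda^2$. Integrating (H2) twice gives
$$
\log(1+\lambda\gamma^2)\le\lambda N_p+2\beta I(\lambda).\tag{10}
$$

**Lemma 3.** *Assume (10). Let the empirical law of deterministic numbers $z_1,\dots,z_n$ converge to the law of $S+\sigma Z$. Put $\pi=\bigotimes_j\pi_{z_j,\gamma}$ and $x_j=s_j-\mathsf F(z_j,\gamma^2)$. Let $\mathcal T\subset\mathcal O^n$ satisfy $\pi(\mathcal T)\to1$, with $\|\mathbf x\|^2/n\to\Phi$ uniformly on $\mathcal T$. Then*
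$$
Y=\sum_{\mathbf s\in\mathcal T}\pi(\mathbf s)e^{-\theta\|\mathbf H\mathbf x\|^2/2}\qquad\text{satisfies}\qquad \frac1n\log Y\to y_\star:=-\frac1{2\beta}\log\frac{\gamma^2}{N_p}.
$$

*Proof.* A Gaussian integral gives $\log\mathbb EY=ny_\star+o(n)$. Markov's inequality then gives the upper bound.

Let $\mathbb P^*$ have density $Y/\mathbb EY$. To sample from it, first draw $\mathbf x^0$ from $\mathcal T$ with probability proportional to $\pi\cdot(1+\theta\|\mathbf x\|^2/m)^{-m/2}$. Given $\mathbf x^0$, the entries of $\mathbf H\mathbf x^0$ are i.i.d. Gaussian with variance $\chi_\star N_p/\gamma^2+o(1)$. On the orthogonal complement of $\mathbf x^0$, the matrix keeps its original law, independently.

Write $\mathbf x=\rho\mathbf x^0+\mathbf x_\perp$ and split $\mathcal T$ into finitely many bins of width $\varepsilon$ in $\rho$. Up to errors that vanish with $\varepsilon$, the bin centered at $\rho\in[-1,1]$ fits Lemma 2 with vectors $\mathbf x_\perp$ and
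$$
\nu=\frac{\rho^2\chi_\star N_p}{\gamma^2},\qquad C_*=\chi_\star-\frac{\rho^2\chi_\star^2}{\gamma^2},\qquad g=\gamma^2-|\rho|\chi_\star,\qquad \eta=\lambda:=\frac1g-\frac1{\gamma^2}.
$$
In the field term we may replace $\mathbf x_\perp$ by $\mathbf x$, because $\boldsymbol\xi\cdot\mathbf x^0=O(\sqrt n)$.

Let $\pm$ be the sign of $\rho$. On the bin, $\pm\mathbf x\cdot\mathbf x^0/n$ and $\|\mathbf x\|^2/n$ equal $|\rho|\Phi$ and $\Phi$ up to $O(\varepsilon)$. Insert these two quantities in the exponent and then drop the restriction to the bin. Up to the same errors, the field term divided by $n$ is at most
$$
\frac1n\sum_j\mathbb E_Z\log\sum_{s_j}\pi_{z_j,\gamma}(s_j)\,e^{\sqrt\lambda Zx_j\pm\lambda x_jx_j^0-\lambda x_j^2/2}-\lambda|\rho|\Phi+\frac{\lambda\Phi}2 .
$$
The law of $\mathbf x^0$ has density at most $e^{o(n)}$ relative to $\pi$. By Hoeffding's inequality, we may therefore average each bounded summand over $x_j^0$ under $\pi_{z_j,\gamma}$.

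Let $p_\pm$ be the density of $Z\pm\sqrt\lambda x_j^0$, and let $\phi$ be the standard Gaussian density. The averaged summand is $\int p_\pm\log(p_+/\phi)$. By Gibbs' inequality and reflection, this is at most $\int p_+\log(p_+/\phi)$. The average of the latter over $j$ tends to $\lambda\Phi/2-I(\lambda)$.

Since $\beta\Phi(1-|\rho|)=g-N_p$, the exponent of the bin is at most
$$
\lambda\Phi(1-|\rho|)-I(\lambda)-\frac{\Gamma(g,\lambda)}{2\beta}
=y_\star+\frac{\log(1+\lambda\gamma^2)-\lambda N_p-2\beta I(\lambda)}{2\beta}\le y_\star .
$$
Each bin's log-sum has conditional variance $O(n)$. Hence $\mathbb P^*(Y\le e^{\delta n}\mathbb EY)\to1$ for every $\delta>0$. Also $\mathbb P^*(Y\le\mathbb EY/2)\le1/2$. Changing measure gives, for large $n$,
$$
\mathbb P(Y>\mathbb EY/2)\ge e^{-\delta n}/3 .\tag{11}
$$

Finally, $\theta\langle\|\mathbf H\mathbf x\|^2\rangle/2\le-\log Y$, since their difference is a relative entropy. It follows that $\sqrt{-\log Y}$ is $O(1)$-Lipschitz in the standard Gaussian matrix $\sqrt m\,\mathbf H$. Gaussian concentration and (11) give
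$$
\sqrt{-\log Y}\le\sqrt{-\log(\mathbb EY/2)}+C\sqrt{\delta n}
$$
with probability tending to one. Let $\delta\to0$. ∎

## Appendix D: Proof of Proposition 5

Put $\eta=\sigma^2/\gamma^4$.

### Step 1: Upper bound on the free energy

Condition on $\mathbf s_0$, set $\mathbf x=\mathbf s_0-\mathbf s$, and bin the values of $d=\|\mathbf x\|^2/n$. Define $g=g(d)>0$ by $g+\eta g^2=N_0+N_p+\beta d$. Apply Lemma 2 to each bin, insert the factor $e^{(nd-\|\mathbf x\|^2)/2g}$, and drop the restriction to the bin. Up to errors that vanish with the bin width, the exponent of the bin is at most
$$
J(d)=\mathbb E\log\sum_sP(s)e^{\sqrt\eta Z(S-s)-(S-s)^2/2g}+\frac d{2g}-\frac{\Gamma(g,\eta)}{2\beta}.
$$
Since $\partial_g\Gamma\cdot g'(d)=\beta/g$, we have
$$
J'(d)=\frac{g'(d)}{2g^2}\big(D(\eta g^2,g)-d\big).
$$
Moreover, $\frac{d}{dg}D(\eta g^2,g)=\mathbb E\operatorname{Var}((S-s)^2)/2g^2$. Thus (H1) says that $D(\eta g^2,g)-d$ is strictly decreasing in $d$. It vanishes at $d_\star=D(\sigma^2,\gamma^2)$, where $g=\gamma^2$. Hence $d_\star$ is the unique maximizer of $J$, and $J(d_\star)=f_\star$.

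### Step 2: Lower bound on the free energy

Let $W,W'$ be centered jointly Gaussian, each of variance $\sigma^2$, with $\mathbb E(W-W')^2=v$. Define
$$
\psi(v)=\beta\,\mathbb E\big(\mathsf F(S+W,\gamma^2)-\mathsf F(S+W',\gamma^2)\big)^2=2\beta\sum_{k\ge1}\mathbb E\alpha_k^2\Big[1-\Big(1-\frac v{2\sigma^2}\Big)^k\Big].
$$
Here $\alpha_k(S)$ are the Hermite coefficients of $Z\mapsto\mathsf F(S+\sigma Z,\gamma^2)$. This function is bounded and nonconstant, so some $\alpha_k$ with $k\ge2$ is nonzero. Therefore
$$
\psi(v)<Av\le v\qquad(0<v\le4\sigma^2).\tag{12}
$$
In the stationary run, $v_t=\mathbb E(W_t-W_{t-1})^2$ satisfies $v_{t+1}=\psi(v_t)$, so $v_t\to0$. With $\vartheta=1-N_p/\gamma^2$, we have $\mathbf y-\mathbf H\hat{\mathbf s}^t=\mathbf r^t-\vartheta\mathbf r^{t-1}$. By (F1),
$$
\|\mathbf y-\mathbf H\hat{\mathbf s}^t\|^2/m\to N_p^2\eta+\vartheta v_t .\tag{13}
$$

Condition on $\mathbf s_0,\mathbf w,\boldsymbol\zeta,\mathbf H\mathbf s_0$, and on $\mathbf H\hat{\mathbf s}^i$ and $\mathbf H^{\mathsf T}\mathbf r^i$ for $i\le t$. Let $\Pi$ project onto the span of $\mathbf s_0,\hat{\mathbf s}^1,\dots,\hat{\mathbf s}^t$, and let $\Pi'$ project onto the span of $\mathbf r^1,\dots,\mathbf r^t$. Each multiplied vector is determined by earlier products. Hence
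$$
(\mathbf I-\Pi')\mathbf H(\mathbf I-\Pi)=(\mathbf I-\Pi')\tilde{\mathbf H}(\mathbf I-\Pi)
$$
for a copy $\tilde{\mathbf H}$ of $\mathbf H$ that is independent of the conditioning [16], [21].

Take $\pi=\bigotimes_j\pi_{z_j^{t-1},\gamma}$ and, in this step only, $\mathbf x=\mathbf s-\hat{\mathbf s}^t$. Let $\mathcal V$ be the sum of the ranges of $\Pi$ and $\mathbf H^{\mathsf T}\Pi'$. It is determined by the conditioning and has dimension at most $2t+1$. Let $\mathcal T$ be the set on which

- the projection of $\mathbf x$ onto $\mathcal V$ has norm at most $n^{1/4}$;
- $\|\mathbf x\|^2$ and $\log(\pi/P^{\otimes n})$ are within $n^{3/4}$ of their means under $\pi$.

Chebyshev's inequality gives $\pi(\mathcal T)\to1$. On $\mathcal T$ we have $\|\mathbf H\mathbf x\|\le\|\tilde{\mathbf H}\mathbf x\|+O(n^{1/4})$ and $(\mathbf y-\mathbf H\hat{\mathbf s}^t)\cdot\mathbf H\mathbf x=o(n)$.

Restrict $\mathcal Z$ to $\mathcal T$, apply Lemma 3 conditionally, and use (13). Letting $t\to\infty$ after $n$ gives
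$$
\frac1n\log\mathcal Z\ge-\mathbb E\,\mathrm{KL}(\pi_{z,\gamma}\|P)-\frac{N_p\eta}{2\beta}+y_\star-o(1).
$$
Gaussian integration by parts gives $\mathbb E\langle(z-s)^2\rangle=\sigma^2+D-2\sigma^2\Phi/\gamma^2$. Together with $\beta\Phi=\gamma^2-N_p$, this shows that the right side is $f_\star-o(1)$. This proves (R1).

### Step 3: Concentration of the overlaps

By Steps 1 and 2, $\|\mathbf x\|^2/n\to d_\star$ under (1). Thus $C_{11}\to C_*=\sigma^2+\chi_\star$.

Now vary $(N_0,N_p)$ while holding $\eta$ fixed. Step 1 still bounds the free energy by $f^+=\max_dJ(d)$. At the original parameters this bound is attained and the maximizer is unique. So $f^+$ is differentiable there, with
$$
\partial_{N_0}f^+=-\frac1{2\beta\gamma^2},\qquad \partial_{N_p}f^+=\frac1{2\beta}\Big(\frac1{N_p}-\frac1{\gamma^2}+\eta\Big).
$$
The moment $\langle e^{\delta\|\mathbf u\|^2/2}\rangle$ is the ratio of the partition functions at $\theta-\delta$ and $\theta$. Similarly, $\langle e^{-\delta\theta\,\mathbf w\cdot\mathbf H\mathbf x}\rangle$ is the ratio for the noise vectors $(1+\delta)\mathbf w$ and $\mathbf w$, multiplied by $e^{\theta(2\delta+\delta^2)\|\mathbf w\|^2/2}$. Chernoff bounds with small $\delta$ of either sign therefore give
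$$
R_{11}\to R_*=\frac{N_p\chi_\star}{\gamma^2}+N_p^2\eta=e_\theta(\chi_\star),\qquad \frac{\mathbf w\cdot\mathbf u}m\to\frac{N_0N_p}{\gamma^2}.
$$
Integration by parts in $\mathbf w$ gives
$$
\mathbb E\langle f\,\mathbf w\cdot\mathbf u^1\rangle/m=N_0\,\mathbb E\Big\langle f\Big(1-\theta\sum_{l\le k}R_{1l}+k\theta R_{1,k+1}\Big)\Big\rangle+O(1/m).
$$
For $f=1$, this yields $R_*-\bar R\to\chi_\star/(1+\theta\chi_\star)$. For general $f$, it yields (7) with $T=R$.

The two parts of (8) now force $\chi\to\chi_\star$ and $\mathbb E\|\operatorname{Cov}(\mathbf x,\mathbf u)\|_F^2=o(m^2)$. The latter estimate also holds for $\operatorname{Cov}(\mathbf u,\mathbf u)=\mathbf H\operatorname{Cov}(\mathbf x,\mathbf u)$. Repeating (9) with $R$ in place of $C$ shows that $R_{12}$ concentrates. With $\tilde{\mathbf u}=\mathbf u-\langle\mathbf u\rangle$, we obtain
$$
\frac{\|\langle\mathbf u\rangle\|^2}m\to N_p^2\eta,\qquad \frac{\|\tilde{\mathbf u}\|^2}m\to\frac{N_p\chi_\star}{\gamma^2},\qquad \frac{\tilde{\mathbf u}^1\cdot\tilde{\mathbf u}^2}m\to0 .\tag{14}
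$$

### Step 4: Decoupling

Let $\langle\cdot\rangle'$ refer to the system without users $1,\dots,k$, and put $\mathbf h=\sum_{j\le k}x_j\mathbf h_j$. The marginal of these users is proportional to
$$
\prod_{j\le k}P(s_j)\;e^{-\theta\|\mathbf h\|^2/2-\theta\,\mathbf h\cdot\langle\mathbf u\rangle'}\;\langle e^{-\theta\,\mathbf h\cdot\tilde{\mathbf u}}\rangle' .
$$
The vector $\mathbf h$ is Gaussian and independent of the reduced system, and $\|\mathbf h\|^2\to\sum x_j^2$. Compute the first two moments of the last factor over $\mathbf h$ and use (14). This shows that the factor tends to $\exp\big(\theta\chi_\star\sum x_j^2/2\gamma^2\big)$.

Since $\theta-\theta\chi_\star/\gamma^2=1/\gamma^2$, the marginal is asymptotically
$$
\bigotimes_{j\le k}\pi_{z_j^\star,\gamma},\qquad z_j^\star=s_{0j}+\theta\gamma^2\,\mathbf h_j\cdot\langle\mathbf u\rangle' .\tag{15}
$$
By (14), the noises in (15) are asymptotically independent $\mathcal N(0,\sigma^2)$. This proves (R2).

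### Step 5: Comparison with LAMA

Put $\tilde{\mathbf x}=\mathbf x-\langle\mathbf x\rangle$. By exchangeability and (R2) with $k=2$,
$$
\|\tilde{\mathbf x}\|^2/m\to\chi_\star,\qquad \tilde{\mathbf x}^1\cdot\tilde{\mathbf x}^2/m\to0,\qquad \|\langle\mathbf x\rangle\|^2/n\to\Psi .
$$
Let $\langle\cdot\rangle''$ refer to the system without antenna 1. The same two-moment computation, applied to characteristic functions, shows that the law of $\mathbf a\cdot\tilde{\mathbf x}$ under $\langle\cdot\rangle''$ tends to $\mathcal N(0,\chi_\star)$. Restoring the factor $e^{-\theta u_1^2/2}$ and using $1+\theta\chi_\star=\theta\gamma^2$ gives
$$
\theta\gamma^2\langle u_1\rangle-w_1-\mathbf a\cdot(\mathbf s_0-\langle\mathbf s\rangle'')\to0 .\tag{16}
$$
Define, with suprema over admissible sequences,
$$
\delta_t=\sup\limsup_n\frac{\mathbb E\|\langle\mathbf s\rangle-\hat{\mathbf s}^t\|^2}n,\qquad \epsilon_t=\sup\limsup_n\frac{\mathbb E\|\theta\gamma^2\langle\mathbf u\rangle-\mathbf r^t\|^2}m .
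$$
The variables $\theta\gamma^2\langle u_1\rangle$ and $r_1^t$ have Gaussian limits. Their second moments converge to the corresponding variances, by (14), (F1) and exchangeability. So (16) and the second part of (F2) hold in $L^2$. Subtracting them gives $\epsilon_t\le\beta\delta_t$.

Let $\hat\psi$ be the least concave nondecreasing majorant of $\psi$, extended as a constant beyond $4\sigma^2$. It is continuous, and $\hat\psi(v)<v$ for $v>0$ by (12) and compactness.

Given the system without user 1, the noises in (15) and in the first part of (F2) are jointly Gaussian. Their variances tend to $\sigma^2$ and $\sigma_t^2$. Since the SE converges, Jensen's inequality gives
$$
\beta\delta_{t+1}\le\hat\psi(\epsilon_t)+o_t(1)\le\hat\psi(\beta\delta_t)+o_t(1).
$$
Hence $\delta_t\to0$ and $\epsilon_t\to0$. It follows that $z_1^t-z_1^\star\to0$ in the iterated limit, which proves (R3). ∎

## Appendix E: Proof of Proposition 6

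In (F1) for LAMA, let $\omega_t$ be the conditional variance of $W_t$ given $W_{t-1}$. Exactness would imply
$$
\omega_t\le\mathbb E(W_t-W_{t-1})^2=\beta\,\mathbb E(\hat S_t-\hat S_{t-1})^2\to0 .
$$
On the other hand, $\hat S_t$ is a function of $(S,W_{t-1})$. The covariance formula in (F1) therefore gives
$$
\omega_{t+1}=\min_q\mathbb E(W_{t+1}-qW_t)^2\ge\beta\,\mathbb E\big(\hat S_{t+1}-\mathbb E[\hat S_{t+1}\mid S,W_{t-1}]\big)^2 .
$$
This also holds for $t=1$ with $W_0=0$. Since $\mathsf F$ is strictly increasing, $\omega_t>0$ for all $t$ by induction.

Keeping only the first Hermite coefficient of the conditional Gaussian gives
$$
\omega_{t+1}\ge\beta\omega_t\,\mathbb E\big(\mathbb E[\mathsf F'(S+W_t,\gamma_t^2)\mid S,W_{t-1}]\big)^2\ge\omega_t\big(A(\sigma_t^2,\gamma_t^2)-C\sqrt{\omega_t}\big).
$$
The last step uses that $\mathsf F'$ and $\mathsf F''$ are bounded uniformly for $\gamma_t^2\ge N_p$. If $\liminf_tA>1$, a positive sequence satisfying this inequality cannot tend to zero. ∎

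## Appendix F: Proof of Theorem 1

### Estimates that hold for every prior

Here all constants are absolute. Put $\tau^2=\sigma^2+\gamma^2$ and $x=S-s$, where $s\sim\pi_{z,\gamma}$.

Fix $Z$ and write $\ell=\sigma|Z|+\gamma$. Let $Q(z)=\sum_sP(s)e^{-(z-s)^2/2\gamma^2}$. If $S$ lies in an interval $\mathcal I$ of length $\gamma$, then $Q(S+\sigma Z)\ge P(\mathcal I)e^{-\ell^2/2\gamma^2}$. Hence
$$
\sum_{S\in\mathcal I}\frac{P(S)}{Q(S+\sigma Z)}\le e^{\ell^2/2\gamma^2}.
$$
For each $s$, cover $\{S:|S+\sigma Z-s|\ge r\}$ by such intervals. Summing first over $S$ and then over $s$ gives
$$
\Pr(|z-s|\ge r\mid Z)\le2e^{\ell^2/2\gamma^2}\sum_{i\ge0}e^{-(r+i\gamma)^2/2\gamma^2}\le4e^{(\ell^2-r^2)/2\gamma^2}.
$$
Consequently,
$$
\mathbb E\langle|x|^p\rangle\le C_p\tau^p\qquad(p\ge1).\tag{17}
$$

For two replicas $x,x'$, we claim that
$$
\Phi\le C\gamma^2,\qquad \mathbb E\langle(x-x')^2(x^2+x'^2+\sigma^2Z^2)\rangle\le C\gamma^2\tau^2 .\tag{18}
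$$
If $\sigma\le\gamma$, this follows from (17). Otherwise, use $\partial_Z\langle f(x)\rangle=-\sigma\gamma^{-2}\operatorname{Cov}(f(x),x)$ and integrate by parts:
$$
\mathbb E\operatorname{Cov}(x^i,x)=-\frac{\gamma^2}\sigma\mathbb E[Z\langle x^i\rangle]\quad(i=1,3),\qquad
\mathbb E[Z^2\operatorname{Var}x]=-\frac{\gamma^2}\sigma\mathbb E[(Z^3-2Z)\langle x\rangle].
$$
Now apply (17) and the inequality $\operatorname{Cov}(x^3,x)\ge\frac14\langle(x-x')^2(x^2+x'^2)\rangle$. This proves (18), which in turn implies
$$
\mathbb E\operatorname{Var}(x^2)+\mathbb E\operatorname{Var}\big((x+\sigma Z)^2\big)+\mathbb E\langle(x-\langle x\rangle)^4\rangle\le C\gamma^2\tau^2 .\tag{19}
$$

### Part (a)

By (19), (H1) holds when $\beta$ is below an absolute constant.

Compare the conditional mean of $S'$ with the two estimators $\mathsf F(z,\gamma^2)$ and $S'+Z'/\sqrt\lambda$. Jensen's inequality and (19) give $\mathbb EV_\lambda^2\le\min\{C\gamma^2\tau^2,\,3/\lambda^2\}$. Thus
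$$
B(\lambda)\le C\tau^2/\gamma^2 .\tag{20}
$$

Next we bound the Jacobian of (3). We have
$$
\partial_{\gamma^2}D=\frac{\mathbb E\operatorname{Cov}(x^2,(x+\sigma Z)^2)}{2\gamma^4},\qquad
\partial_{\gamma^2}\Phi=\frac{\mathbb E\operatorname{Cov}((x-\langle x\rangle)^2,(x+\sigma Z)^2)}{2\gamma^4}.
$$
By (19), both are at most $C\tau^2/\gamma^2$ in absolute value.

For $f=\langle x^2\rangle$ or $f=\operatorname{Var}x$,
$$
\partial_{\sigma^2}\mathbb Ef=\frac{\mathbb E[(Z^2-1)f]}{2\sigma^2}=\frac12\mathbb E\,\partial_z^2f,\qquad |\partial_z^2f|\le C\gamma^{-4}\langle x^4\rangle .
$$
Use the first expression when $\sigma\ge\gamma$ and the second otherwise. By (17), the derivative is $O(1)$. Hence the Jacobian of (3) has norm at most $C\beta\tau^2/\gamma^2$.

Finally, (17) gives
$$
\tau_{t+1}^2\le N_0+N_p+C\beta\tau_t^2 .\tag{21}
$$
When $C\beta\le1/3$, every orbit therefore enters and stays in the convex set
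$$
\{\sigma^2\ge N_0,\ \gamma^2\ge N_p,\ \tau^2\le2(N_0+N_p)\}.
$$
On this set, $\beta\tau^2/\gamma^2\le2\beta(1+N_0/N_p)\le4c$. For small $c$, the SE is a contraction there, and (20) gives (H2). Proposition 5 applies.

### Part (b)

Let $\Delta$ be the diameter of $\mathcal O$ and take $N_0=\Delta^2$. Then $\sigma_t^2\in[\Delta^2,2\Delta^2]$. Since $\int\mathsf F'=\Delta$, we have $\Phi\le\gamma^2\Delta/\sqrt{2\pi\sigma^2}\le0.4\gamma^2$. So $\gamma_t^2\le2N_p$ for large $t$.

Take two adjacent constellation points. For small $\gamma$, whenever $z$ is within $\gamma^2/\Delta$ of their midpoint, both have posterior mass at least $\min P/e$. The density of $z$ is bounded below there. Hence $\mathbb E\mathsf G^2\ge c_P\gamma^2$ for a constant $c_P>0$ depending on the prior.

It follows that $\liminf_tA\ge c_P\beta/(2N_p)$, which exceeds one when $c'$ is small. Proposition 6 applies. ∎

## Appendix G: Proofs for BPSK

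By symmetry, take $S=1$. Then $\mathsf F=\tanh h$, where $h\sim\mathcal N(a,b)$ with $a=\gamma^{-2}$ and $b=\sigma^2/\gamma^4$. Subscripts $\sigma$ and $\gamma$ denote derivatives in $\sigma^2$ and $\gamma^2$.

The product formula for $\cosh$ shows that $\operatorname{sech}^p\sqrt x$ is completely monotone. So
$$
\operatorname{sech}^ph=\int e^{-h^2/2K}\mu_p(dK)
$$
for a probability measure $\mu_p$. With $q=\sqrt{K/(K+b)}$ and $y=a/\sqrt{K+b}$,
$$
\mathbb E\operatorname{sech}^ph=\int q\,e^{-y^2/2}\,d\mu_p,\qquad \int\sqrt K\,d\mu_p=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\operatorname{sech}^p .\tag{22}
$$
The last integral equals $2$, $\pi/2$ and $4/3$ for $p=2,3,4$. Differentiating $\operatorname{sech}^2h$ twice at zero, and integrating it against $h$ and $h^3$ on $(0,\infty)$, gives
$$
\int K^{-1}d\mu_2=2,\qquad\int K\,d\mu_2=\log2,\qquad\int K^2d\mu_2=\frac{9\zeta(3)}{16}<\log2 .
$$

**Lemma 4.** *Condition (H1) holds for $\beta\le1$. The $\ell_1$ operator norm of the Jacobian of $(\Psi,\Phi)$ is at most $1.86$ everywhere. On $\{\sigma\le\gamma\}$, it is at most $0.98$, and $\Psi\le\Phi$.*

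*Proof.* We have $D=2\mathbb E(1-\tanh h)$ and $\Phi=\mathbb E\operatorname{sech}^2h$. Gaussian integration gives
$$
\begin{aligned}
D_\sigma&=\int\sqrt K\,y^3e^{-y^2/2}d\mu_2,& D_\gamma&=2\int Kq\,y^2e^{-y^2/2}d\mu_2,\\
\Phi_\sigma&=\tfrac12\int q\,y^2(y^2-1)e^{-y^2/2}d\mu_2,\quad& \Phi_\gamma&=\int\sqrt K\,y(q^2y^2+1-q^2)e^{-y^2/2}d\mu_2 .
\end{aligned}
$$
Maximizing over $y$ gives $0\le D_\sigma,\Phi_\gamma\le(3/e)^{3/2}\sqrt{2/\pi}<0.93$ and $|\Phi_\sigma|\le0.84$.

We claim that $0\le D_\gamma\le0.98$.

- For $b\ge0.1$, use $y^2e^{-y^2/2}\le2/e$ and Jensen's inequality for $q$ under $K\,d\mu_2/\log2$. This gives $D_\gamma\le4\log2/(e\sqrt{1.1})<0.98$.
- For $b=0$, we have $D_\gamma=2a^2\operatorname{sech}^2a<0.88$. At fixed $a$, $\partial_bD_\gamma=\int q^3y^2(y^2-3)e^{-y^2/2}d\mu_2\le18e^{-3}<0.9$. This covers $b\le0.1$.

For BPSK, (H1) reads $2\beta a^2\Phi<1+2b/a$. It follows from the identity $2a^2\Phi=D_\gamma+2(b/a)D_\sigma$.

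The integrand of $D_\sigma-2\Phi_\sigma$ is at most $1.16\sqrt K$ for $y\ge1$. For $y<1$, it is at most $0.607\sqrt K+1/4\le1.16\sqrt K+0.008/K$. Hence $D_\sigma-2\Phi_\sigma\le0.95$. Each column of the Jacobian has $\ell_1$ norm $\max\{|D_\bullet|,|D_\bullet-2\Phi_\bullet|\}$. This gives the bound $1.86$.

Now let $b\le a$. The density $p$ of $h$ then satisfies $p(h)\ge e^{2h}p(-h)$ for $h>0$. Write $T=\tanh h$, so that $e^{2h}(1-T)=1+T$. Pairing $h$ with $-h$ shows that each of
$$
\Phi-\Psi=2\mathbb E[T(1-T)],\qquad \Psi_\gamma=2a\mathbb E[h(1-T)\operatorname{sech}^2h],\qquad \Psi_\sigma=a^2\mathbb E[(1-T)(1+3T)\operatorname{sech}^2h]
$$
is nonnegative. Thus $D_\bullet-2\Phi_\bullet\ge-D_\bullet$ in both columns, which gives the bound $0.98$. ∎

**Lemma 5.** *If $b\le a$, then $B(\lambda)<1$ for all $\lambda\ge0$. For all $a,b>0$, $B(\lambda)\le\max\{B(0),3\}$.*

*Proof.* The additional observation changes $h$ to $h_\lambda=h+\lambda S'+\sqrt\lambda Z'$. Given $h$, the density of $h_\lambda$ relative to $\mathcal N(h,\lambda)$ is $e^{-\lambda/2}\cosh h_\lambda/\cosh h$. Since $V_\lambda=\operatorname{sech}^2h_\lambda$,
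$$
B(\lambda)=(a+\lambda)^2e^{-\lambda/2}\,\mathbb E\big[\operatorname{sech}h\,\operatorname{sech}^3(h+\sqrt\lambda Z')\big].\tag{23}
$$

*First claim.* Put $r=a+\lambda$ and $k=a-b\ge0$. Let $X\sim\mathcal N(0,b)$ and $U=k+X+\sqrt\lambda Z'$, so that $U\sim\mathcal N(k,r-k)$. Shifting the mean of $h$ from $a$ to $k$ gives
$$
B=r^2e^{-r/2}e^{-k/2}\,\mathbb E\big[(1+\tanh(k+X))\operatorname{sech}^3U\big].
$$
We have $\tanh(k+X)\le\min\{1,k+\tanh X\}$. Also $\mathbb E[\tanh X\operatorname{sech}^3U]\le0$, because a Gaussian convolution of $\operatorname{sech}^3$ is even and unimodal. Since $(1+\min\{k,1\})e^{-k/2}\le2e^{-1/2}$,
$$
B\le2e^{-1/2}r^2e^{-r/2}\,\mathbb E\operatorname{sech}^3U .
$$
For $r\le1.2$, this is below $0.96$.

For $r>1.2$, (22) gives $\mathbb E\operatorname{sech}^3U\le\sqrt{\pi/8}\,\sup_{v\ge r-k}v^{-1/2}e^{-k^2/2v}$. For such $v$,
$$
\frac rv\,e^{-k^2/v}\le e^{k(1-k)/v}\le e^{(\sqrt r-\sqrt{r-1})^2},
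$$
since $\max_{0\le k\le1}k(1-k)/(r-k)=(\sqrt r-\sqrt{r-1})^2$. Hence
$$
B\le0.761\,r^{3/2}e^{-r/2}\,e^{(\sqrt r-\sqrt{r-1})^2/2}.
$$
On $[1.2,2]$, this is at most $0.761\cdot1.041\cdot1.234<1$. On $[2,\infty)$, it is at most $0.761\cdot1.16\cdot1.09<1$.

*Second claim.* Let $E(v)=\mathbb E\operatorname{sech}^4(a+\sqrt vZ)$. By Hölder's inequality, the expectation in (23) is at most $E(b)^{1/4}E(b+\lambda)^{3/4}$. By (22),
$$
E(v)\le\min\{1,0.323/a\},\qquad E(b+\lambda)\le e^{a^2\lambda/2b^2}E(b).
$$
For $a\ge4$, we also have $(a+\lambda)^2e^{-\lambda/2}\le a^2$. There are four cases.

- If $a\le4$, then $B\le16e^{a/2-2}\min\{1,0.323/a\}<2.6$.
- If $4\le a\le9$, then $B\le0.323a<3$.
- If $a\ge9$ and $b\le1.2a$, use $\operatorname{sech}h\le1.51e^{-5h/6}$ in (23). This gives $B\le1.51a^2e^{-5a/12}<3$.
- If $a\ge9$ and $b\ge1.2a$, then $B(\lambda)/B(0)\le\exp\big[\lambda\big(\frac2a-\frac12+\frac{3a^2}{8b^2}\big)\big]\le1$. ∎

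**Proof of Theorem 2.** The closed convex set $\{N_0\le\sigma^2\le\gamma^2\}$ contains the initial state. By Lemma 4 and $N_p\ge N_0$, it is invariant under (3), and (3) is a contraction on it. Lemma 4 gives (H1), and Lemma 5 gives (H2). Apply Proposition 5. The error rate follows from (R2). ∎

**Proof of Theorem 3.** By Lemma 4, (3) is a global contraction and (H1) holds. If $A\le1$, Lemma 5 gives $\beta B(\lambda)\le\max\{A,3\beta\}\le1$, so Proposition 5 applies. If $A>1$, Proposition 6 applies. ∎

**Proof of Corollary 4.** By (22),
$$
a^3E(b)=\int\sqrt K(K+b)\,y^3e^{-y^2/2}d\mu_4\le c_\star b+C .
$$
Together with $E(b)\le1$, this gives $A=\beta a^2E(b)\le\beta(c_\star\sigma^2/\gamma^2+C)$. By (21), the fixed point satisfies $\sigma^2/\gamma^2\le(1+N_0/N_p)/(1-C\beta)$. If $N_p/N_0\ge(c_\star+\varepsilon)\beta$, it follows that $A<1$ for small $\beta$, uniformly in $N_0$.

Conversely, let $N_0=1/3$, $N_p/N_0\le(c_\star-\varepsilon)\beta$ and $\beta\to0$. Then $\sigma^2\to1/3$, and (18) gives $\gamma^2/N_p\to1$. So $\gamma^{-2}\mathbb E\operatorname{sech}^4(z/\gamma^2)$ tends to $4/3$ times the density of $\mathcal N(1,1/3)$ at zero. Therefore $A=(1+o(1))\,c_\star\beta N_0/N_p>1$.

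Theorem 3 gives both assertions. ∎
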